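# The Complexity of the Nucleolus of Shortest Path Games with Nonlinear Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract** In a shortest path game every arc of a network is a player, and a coalition whose cheapest $st$-path costs $u$ earns $\max\{r-u,0\}$. We let it earn $\varphi(u)$, where $\varphi$ is any fixed non-negative, non-increasing, left-continuous, piecewise rational function, and we determine the complexity of the nucleolus for every such $\varphi$. If $\varphi$ is convex and piecewise linear, the nucleolus can be computed in polynomial time. If $\varphi$ is not convex, computing it is NP-hard. In all other cases, including a market with linear demand, it can be computed in time $\ell^{O(\log \ell)}$, where $\ell$ is the input size. Under the Exponential Time Hypothesis this last bound is optimal up to the constant in the exponent, even for an approximation with inverse polynomial additive error.

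**Keywords** Cooperative games · Shortest path games · Nucleolus · Quasi-polynomial time

## 1 Introduction

Shortest path games were introduced in [9] to model the division of the profit obtained by connecting two nodes $s$ and $t$ of a network. Baïou and Barahona [3] studied their nucleolus, with one player for each arc, as a measure of the importance of the arcs. In that model there is a single shipment, with a fixed reward $r$.

In a transportation or communication market the volume usually depends on the cost of the route. If shipping $z$ units brings a revenue $R(z)$, a coalition with a path of unit cost $u$ earns $\varphi(u)=\max_{z\ge0}\{R(z)-zu\}$, a convex function of $u$. If the cost is a travel time and there is a deadline, then $\varphi$ is not convex. This raises the question of which rewards lead to a tractable nucleolus.

We answer it for the piecewise rational reward functions defined in Section 2. There are three cases. Below, $\ell$ is the input size and ETH is the Exponential Time Hypothesis.

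| Reward $\varphi$ | Example | Nucleolus |
|---|---|---|
| convex, piecewise linear | several customers, $\sum_j\max\{r_j-u,0\}$ | polynomial time |
| convex, not piecewise linear | linear demand, $\frac14\max\{r-u,0\}^2$ | time $\ell^{O(\log\ell)}$, and not $\ell^{o(\log\ell)}$ under ETH |
| not convex | a deadline | NP-hard |

Thus, under ETH, the nucleolus in the second row is neither computable in polynomial time nor NP-hard. We know of no earlier class of combinatorial games with this behaviour. With $m$ arcs, the lower bound in that row holds even if each payoff may be wrong by $m^{-\alpha}$, for any fixed $\alpha>0$. In contrast, the smallest excess can be maximized to this accuracy in polynomial time. Our algorithms use the ellipsoid method and work whether or not the core is empty. Our hard instances are acyclic and have an empty core.

Earlier work on path games deals with values that are either zero-one or of the form $\max\{r-u,0\}$, see [1,3,8]. For simple flow games see [5,19], and see [14] for such games with public arcs and an empty core. Könemann and Toth [13], extending [18], obtain the nucleolus when the minimum excess is given by a suitable dynamic program with an additive objective. We use their device of working modulo small primes. We also use the observation of [14] that a relevant coalition is a flow, possibly with one extra arc. For weighted voting games, a gap between approximating the least core and the nucleolus appears in [7]. Exponential sensitivity of the nucleolus of general games is shown in [6].

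Our upper bound uses Gusfield's argument for parametric shortest paths, see [10], which was applied to nonlinear path objectives in [17]. Sub-section 6.1 follows the recursive idea of the parametric lower bounds of [4,16]. We include it as a tool and claim no priority for it. The work specific to the nucleolus is to force the allocation to reproduce the weights of that construction, and to magnify a tiny change of the smallest excess into a visible change of the payoffs.

Section 2 has the definitions, and Section 3 treats the least core. In Section 4 we reduce the nucleolus to a problem on walks, which we solve for convex rewards in Section 5. Sections 6 and 7 contain the lower bounds. The classification is stated in Section 8.

## 2 Preliminaries

Let $G=(V,A)$ be a directed graph with $n$ nodes and $m\ge2$ arcs, with costs $c:A\to\mathbb Q_+$. Parallel arcs are allowed. There are two distinct nodes $s,t$ and at least one $st$-path. Paths are simple, while walks may repeat nodes and arcs. For a vector $x$ on the arcs, $x(S)$ is its sum over $S$, with multiplicities if $S$ is a walk. We denote by $\ell$ the binary size of $(G,c)$.

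### 2.1 Rewards

A *reward function* is a non-increasing function $\varphi:[0,\infty)\to[0,\infty)$ with finitely many pieces $[0,b_1],(b_1,b_2],\dots,(b_k,\infty)$. The numbers $b_i$ are rational and $0<b_1<\dots<b_k$. On each piece $\varphi$ is a quotient of polynomials with rational coefficients, with no pole in the closure of the piece.

If $S\subseteq A$ contains an $st$-path, let $\lambda(S)$ be the minimum cost of such a path. The game is
$$
\mathbf v(S)=\begin{cases}\varphi(\lambda(S))&\text{if $S$ contains an $st$-path,}\\ 0&\text{otherwise.}\end{cases}
$$
It is non-negative and monotone. Unless stated otherwise $\varphi$ is fixed, and constants may depend on it.

### 2.2 Solution concepts

An *allocation* is a vector $x$ with $x(A)=\mathbf v(A)$. The *excess* of $S$ is $e(x,S)=x(S)-\mathbf v(S)$. A coalition is *proper* if it is neither $\emptyset$ nor $A$. Let $\epsilon_1$ be the maximum, over all allocations, of the smallest excess of a proper coalition. The allocations attaining it form the *least core* $X$.

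The *nucleolus* [20] is the allocation whose vector of excesses, sorted in non-decreasing order, is lexicographically largest. It belongs to $X$. As in [3], we do not impose $x(a)\ge\mathbf v(\{a\})$. By Lemma 1 below, this makes no difference when no arc goes from $s$ to $t$, which is the case in all our hard instances.

### 2.3 The Exponential Time Hypothesis

We use ETH only through the following consequence [12]: 3-colourability of graphs with $\nu$ nodes cannot be decided in time $2^{o(\nu)}$.

## 3 The least core

Let $\epsilon_0=\min\{0,\epsilon_1\}$. For $x\in X$, every coalition has excess at least $\epsilon_0$. The next two lemmas adapt arguments from Section 6 of [3].

**Lemma 1** *Let $x\in X$. For every arc $f$ there is a coalition $T$ with $f\notin T$ and $e(x,T)=\epsilon_0$. Moreover $x\ge0$.*

*Proof* If $\epsilon_1\ge0$, take $T=\emptyset$. Otherwise, suppose that $f$ belongs to every coalition of excess $\epsilon_1$. Add a small $\beta>0$ to $x(f)$ and subtract $\beta/m$ from every coordinate. Each of these coalitions is proper, so its excess increases. This contradicts the definition of $\epsilon_1$.

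By monotonicity, $\epsilon_0\le e(x,T\cup\{f\})\le\epsilon_0+x(f)$, so $x(f)\ge0$. □

For $\epsilon<0$, consider the linear program
$$
\min x(A),\qquad x(P)\ge\varphi(c(P))+\epsilon\ \text{ for each $st$-path }P,\qquad x\ge0. \tag{1}
$$

**Lemma 2** *If $x$ is feasible for (1), then $e(x,S)\ge\epsilon$ for every $S$. If $\epsilon_1<0$, then every $x\in X$ is optimal for (1) with $\epsilon=\epsilon_1$.*

*Proof* If $S$ contains no $st$-path, its excess is non-negative. Otherwise its excess is at least that of a shortest path in $S$. This proves the first statement.

Every $x\in X$ is feasible by Lemma 1. Suppose that a feasible $x'$ has $x'(A)<\mathbf v(A)$. Spreading the difference equally over the arcs gives an allocation in which all proper coalitions have excess greater than $\epsilon_1$, a contradiction. □

## 4 The nucleolus

The nucleolus is determined by at most $m$ linear programs [15]. Each one maximizes the smallest excess among the coalitions whose payoff is not yet constant. To separate their inequalities we need two routines.

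- **(O1)** Given a rational vector $x$, find a proper coalition of minimum excess.
- **(O2)** Given a rational $x\in X$ and an integer vector $q\ne0$ with $q(A)=0$, find a coalition of minimum excess among those with $q(S)\neq0$.

**Proposition 3** *The nucleolus can be computed with polynomially many calls to (O1) and (O2) and polynomial additional time. Here polynomial refers to $m$ and the largest binary size of a value $\mathbf v(S)$.*

This is the reduction that proves [14, Theorem 1]. It rests on the equivalence of separation and optimization [11], see also [13]. In [14] the second routine is asked to avoid a linear subspace. This is done by applying (O2) to each vector of an integer basis of the orthogonal complement.

We reduce both routines to one problem. Let $\bar n$ be the least power of two with $\bar n\ge n$, and for a walk $W$ put
$$F_x(W)=x(W)-\varphi(c(W)).$$

**Walk problem.** Given a subgraph of $G$, a rational $x\ge0$, an integer vector $q$, a modulus $p\ge1$ written in unary, and a residue $b$, minimize $F_x(W)$ over the $st$-walks of the subgraph that have at most $\bar n$ arcs and satisfy $q(W)\equiv b\pmod p$.

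Removing cycles from an $st$-walk $W$ leaves an $st$-path $P$. Since $c\ge0$ and $\varphi$ is non-increasing,
$$F_x(W)\ge F_x(P)+\big(x(W)-x(P)\big)\ge F_x(P). \tag{2}$$

**Lemma 4** *Both (O1) and (O2) reduce in polynomial time to the walk problem.*

*Proof* Take distinct arcs $f,g$. We first minimize the excess over the coalitions that contain $f$ and not $g$. Let $S_0=\{f\}\cup\{a\ne g: x(a)<0\}$. Let $x'$ be zero on $S_0\cup\{g\}$ and equal to $x$ elsewhere. By (2), the walk problem with $p=1$ gives a path $P$ minimizing $F_{x'}$ in $G-g$, if this graph has an $st$-path.

Let $S$ contain $f$ and not $g$. If $S$ contains no $st$-path, then $e(x,S)\ge x(S_0)\ge e(x,S_0)$. If $Q$ is a shortest path in $S$, then
$$e(x,S)\ge x(S_0)+F_{x'}(Q)\ge x(S_0)+F_{x'}(P)\ge e(x,S_0\cup P).$$
So $S_0$ or $S_0\cup P$ is optimal. Trying all pairs $f,g$ solves (O1).

For (O2) we build a list of candidates and return the best one with $q(S)\ne0$. For each arc $f$ with $q(f)\ne0$, we find a coalition $T$ as in Lemma 1, by the preceding procedure or by taking $T=\emptyset$. We list $T$ and $T\cup\{f\}$. At least one of them has a non-zero $q$-value. Hence the list contains a feasible coalition of excess at most
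$$\mu=\epsilon_0+\min\{x(f): q(f)\ne0\}.$$
Next let $k$ be the number of bits of $\sum_a|q(a)|$. For each of the first $k$ primes $p$ and each non-zero residue $b$, we solve the walk problem, remove cycles, and list the resulting path. These primes are polynomially bounded in $k$, and their product exceeds $\sum_a|q(a)|$.

Let $S$ be optimal for (O2). We may assume $e(x,S)<\mu$. Then $S$ contains an $st$-path, since otherwise $e(x,S)=x(S)\ge\mu$. Let $P$ be a shortest one. If $q(P)=0$, some $f\in S\setminus P$ has $q(f)\ne0$, and $e(x,S)\ge e(x,P)+x(f)\ge\mu$. Therefore $q(P)\ne0$, and one of our primes does not divide $q(P)$.

It follows that one of the computed walks $W$ satisfies $q(W)\ne0$ and $F_x(W)\le F_x(P)\le e(x,S)$. Let $P'$ be the path obtained from it. If $q(P')=0$, a removed arc $f$ has $q(f)\ne0$, and (2) gives $F_x(W)\ge\epsilon_0+x(f)\ge\mu$, a contradiction. So $P'$ is feasible, and it is optimal by (2). □

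**Remark 5** The coalitions $T\cup\{f\}$ are needed even while the excess being maximized is negative. Take the arcs $su,sw,ut,wt,uw$, with zero costs and $\varphi(u)=\max\{1-u,0\}$. In this order of the arcs, the least core consists of the vectors $(\alpha,\beta,\frac12-\alpha,\frac12-\beta,0)$ with $0\le\beta\le\alpha\le\frac12$. The second linear program maximizes $\min\{\beta,\alpha-\beta,\frac12-\alpha\}$, so the nucleolus is $(\frac13,\frac16,\frac16,\frac13,0)$. The program in [3, Section 6.3.1] imposes only non-negativity on single arcs at this stage, and leads to $(\frac12,0,0,\frac12,0)$. For this reason we do not use that program.

## 5 The nucleolus when the reward is convex

**Lemma 6** *If $\varphi$ is convex, an instance of the walk problem of size $\ell'$ can be solved in time $(\ell')^{O(\log n)}$. If $\varphi$ is also piecewise linear, it can be solved in polynomial time, even when the pieces are part of the input.*

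*Proof* For nodes $u,w$ and a residue $b$, consider the $uw$-walks with at most $2^i$ arcs and $q(W)\equiv b \pmod p$. Let $\Pi_i(u,w,b)$ be the convex hull of their points $(x(W),c(W))$. Then
$$
\Pi_{i+1}(u,w,b)=\operatorname{conv}\bigcup_{z\in V,\ b'\in\mathbb Z_p}\big(\Pi_i(u,z,b')+\Pi_i(z,w,b-b')\big).
$$
Each polygon $\Pi_0$ has at most $m+1$ vertices. The sum of two polygons has at most as many vertices as the two together. Hence each $\Pi_i$ has at most $(m+1)(2np)^i$ vertices.

We compute these polygons for $i\le\log_2\bar n$, keeping one walk for each vertex. The function $(\alpha,\beta)\mapsto\alpha-\varphi(\beta)$ is concave, so its minimum over the last polygon is attained at a vertex.

If $\varphi(u)=\max_j(r_j-d_ju)$, then $F_x(W)=\min_j\{(x+d_jc)(W)-r_j\}$. For each $j$ it suffices to run $\bar n$ rounds of the Bellman–Ford recursion on $V\times\mathbb Z_p$. □

With Proposition 3 and Lemma 4 we obtain the following.

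**Proposition 7** *For a convex reward function the nucleolus can be computed in time $\ell^{O(\log n)}$. For a convex piecewise linear one it can be computed in polynomial time, even when the pieces are part of the input.*

The first linear program is easy to solve approximately.

**Corollary 8** *Let $\varphi$ be convex and let $k$ be a positive integer. In time polynomial in $\ell$ and $k$ one can find an allocation in which every proper coalition has excess at least $\epsilon_1-1/k$.*

*Proof* Let $\beta$ be a small constant multiple of $1/k$. Interpolate $\varphi$ linearly at $0$, at $\lambda(A)$, and at the points $\beta(1+\beta)^i$, $i\ge0$, up to the first one beyond $c(A)$. Continue with a constant after the last point. This gives a convex piecewise linear reward of polynomial size.

Convexity gives $\varphi(u)-\varphi((1+\beta)u)\le\beta\varphi(0)$, and $\varphi(0)-\varphi(\beta)=O(\beta)$. So the two games agree on $A$ and differ by at most $1/(2k)$ on every coalition. The nucleolus of the new game has the required property. □

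The next section shows that this vector need not be close to the nucleolus of the original game.

## 6 A lower bound when the reward is convex and not piecewise linear

A *chain system* consists of $L$ layers of *items*, a set of *links* between items of consecutive layers, and two numbers $\gamma(a),\omega(a)$ for each item $a$. A *chain* is a sequence of linked items in consecutive layers. It is *full* if it has $L$ items. The *defect* of a full chain $Q$ is
$$D(Q)=\omega(Q)-\gamma(Q)^2 .$$
We build two chain systems and then turn them into one game. The first encodes a colouring problem, and the second acts as an amplifier.

### 6.1 The test system

Write $[k]=\{1,\dots,k\}$. Let $\Gamma_k$ be the list of subsets of $[k]$ in Gray code order. Thus $\Gamma_0=(\emptyset)$, and $\Gamma_k$ consists of $\Gamma_{k-1}$ followed by the reverse of $\Gamma_{k-1}$ with $k$ added to every set.

Fix positive integers $K,H$. Put $\Lambda=40HK$ and $d_i=\Lambda^{K+1-i}$ for $0\le i\le K+1$. A *profile* of order $k$ is a map $\rho:2^{[k]}\to\{0,\dots,H\}$. It is *additive* if there are increments $j_1,\dots,j_k$ with $\rho(S)=\rho(\emptyset)+\sum_{i\in S}j_i$ for all $S$. A quadratic form in the values of $\rho$ is *local* if each monomial involves one set, or two sets that are consecutive in $\Gamma_k$.

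**Lemma 9** *Let $0\le k\le K$ and $O\subseteq[k]$. Let $\mu_0,\dots,\mu_k$ be integers with $|\mu_0|\le4d_{k+1}$ and $|\mu_i-d_i|\le d_{k+1}$ for $i\in[k]$. There are a linear form $\gamma$ and a local quadratic form $\omega$, with integer coefficients, such that for every profile $\rho$ of order $k$:*

1. *if $\rho$ is additive, then $\gamma=2^k\big(\mu_0\rho(O)+\sum_{i=1}^k\mu_ij_i\big)$ and $\omega=\gamma^2$;*
2. *otherwise $\omega-\gamma^2\ge4^kd_k^2$.*

*Proof* For $k=0$ take $\gamma=\mu_0\rho(\emptyset)$ and $\omega=\gamma^2$.

Let $k\ge1$, and let $U$ be the last set of $\Gamma_{k-1}$. Then $U$ and $U\cup\{k\}$ are consecutive in $\Gamma_k$. On additive profiles,
$$\mu_0\rho(O)+\sum_{i=1}^k\mu_ij_i=\mu_0\rho(U)+\sum_{i=1}^k\bar\mu_ij_i$$
for suitable $\bar\mu_i\in\{\mu_i,\mu_i\pm\mu_0\}$. We have $|\bar\mu_i-d_i|\le5d_{k+1}\le d_k$. Put $\mu'=2(\mu_0-\bar\mu_k)$ and $\mu''=2\bar\mu_k$. Both have absolute value at most $2d_k+18d_{k+1}\le4d_k$.

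For $S\subseteq[k-1]$ let $\rho'(S)=\rho(S)$ and $\rho''(S)=\rho(S\cup\{k\})$. Apply induction to $\rho'$ with the data $(U,\mu',\bar\mu_1,\dots,\bar\mu_{k-1})$, obtaining $\gamma',\omega'$. Apply it to $\rho''$ with $\mu''$ in place of $\mu'$, obtaining $\gamma'',\omega''$. Define
$$
E=2^{k-1}\big(\mu'\rho(U)-\mu''\rho(U\cup\{k\})\big),\qquad \gamma=\gamma'+\gamma'',\qquad \omega=2\omega'+2\omega''-E^2 .
$$
Then $\omega$ is local, $|E|\le2^{k-1}\cdot8Hd_k$, and
$$
\omega-\gamma^2=2(\omega'-\gamma'^2)+2(\omega''-\gamma''^2)+(\gamma'-\gamma'')^2-E^2. \tag{3}
$$
If $\rho$ is additive, then $\rho'$ and $\rho''$ are additive with the same increments. Thus $\gamma'-\gamma''=E$, so (3) is zero, and $\gamma'+\gamma''$ has the stated value.

If $\rho'$ or $\rho''$ is not additive, then (3) is at least
$$4^{k-1}d_k^2(2\Lambda^2-64H^2)\ge4^kd_k^2.$$

In the remaining case both are additive, with different increments. Let $i<k$ be the first index where they differ. Increments differ by at most $2H$. Also $|\bar\mu_i|\ge d_i-d_{i+1}$, and $|\bar\mu_l|\le2d_{i+1}$ for $l>i$. Therefore
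$$
2^{1-k}|\gamma'-\gamma''|\ge d_i-(1+4HK+8H)d_{i+1}\ge d_i/2\ge\Lambda d_k/2 .
$$
So (3) is at least $4^{k-1}d_k^2(\Lambda^2/4-64H^2)\ge4^kd_k^2$. □

**Lemma 10** *Given a graph with $\nu\ge2$ nodes, let $K=\lceil\sqrt\nu\,\rceil$. In time $2^{O(K)}$ one can build a chain system with $L=2^K-1$ layers and rational data of $O(K^2)$ bits, with the following property. If the graph is 3-colourable, some full chain has defect $-\frac12$. Otherwise every full chain has defect at least $\frac12$.*

*Proof* Split the nodes into $K$ groups of size at most $K$. Number the pairs consisting of a group and a proper 3-colouring of it by $1,\dots,h$, where $h\le K3^K$. If some group has no proper colouring, a system without links will do. Call two numbers *compatible* if they belong to different groups and their colourings together are proper. The graph is 3-colourable if and only if there are $K$ pairwise compatible numbers.

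Let $g(u)=(2h+1)u^2+u$ and $H=Kg(h)$. For $u,w\in[h]$, the sum $g(u)+g(w)$ determines $u+w$ and $u^2+w^2$, hence the unordered pair. Call a profile of order $K$ *admissible* if

- $\rho(\emptyset)=0$;
- its value on each singleton is $g(u)$ for some $u\in[h]$;
- its value on each two-element set is $g(u)+g(w)$ for some compatible $u,w$.

An admissible additive profile exists exactly when there are $K$ pairwise compatible numbers.

Write $\Gamma_K=(S_1,\dots,S_{L+1})$. The items of layer $i$ are the pairs of values allowed for $(\rho(S_i),\rho(S_{i+1}))$. Items of consecutive layers are linked when they agree on their common set. The full chains are then the admissible profiles.

Apply Lemma 9 with $k=K$, $O=\emptyset$, $\mu_0=0$ and $\mu_i=d_i$. Assign each monomial of $\gamma$ and of $\omega$ to a layer whose items determine it. This gives integer data of $O(K\log(HK))=O(K^2)$ bits. The defect is zero for additive profiles and at least one for the others. Finally, subtract $1/(2L)$ from every $\omega(a)$. □

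### 6.2 The amplifier

**Lemma 11** *For every $T\ge1$ there is an explicit non-singular 0-1 matrix $M$ of order $5T$ such that the solution of $y^\top M=\mathbf 1^\top$ has all its entries in $[\frac14,\frac12]$, and $\|M^{-1}\mathbf 1\|_\infty\ge2^T/24$.*

*Proof* The variables are $z^k_i$, for $1\le k\le T$ and $1\le i\le5$. Put $p_k=z^k_1+z^k_2+z^k_4$ and $q_k=z^k_3+z^k_5$, with $p_0=q_0=0$. The five rows of block $k$ are the linear forms
$$
z^k_1+z^k_2+p_{k-1},\quad z^k_2+z^k_3+q_{k-1},\quad z^k_3+z^k_4,\quad z^k_4+z^k_5,\quad z^k_5+z^k_1 .
$$
The matrix is block triangular, and its diagonal blocks are incidence matrices of odd cycles. So it is non-singular.

A variable of block $k$ occurs in two rows of that block, and in one row of the next block if $k<T$. Hence $y$ has a constant value $y_k$ on block $k$, where $y_T=\frac12$ and $y_k=(1-y_{k+1})/2$. These numbers lie in $[\frac14,\frac12]$.

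If $Mz=\mathbf 1$, then
$$
2z^k=(1,1,1,1,1)-p_{k-1}(1,1,-1,1,-1)-q_{k-1}(-1,1,1,-1,1).
$$
For $\sigma_k=2p_k-q_k$ this gives $\sigma_k=2-2\sigma_{k-1}$. Thus $\sigma_T=\frac23(1-(-2)^T)$, and $2^T/3\le|\sigma_T|\le8\|z\|_\infty$. □

From now on $K$ is large, and $T=\lfloor(L-1)/10\rfloor$. The *amplifier* is the following chain system with $L$ layers. For column $i$ of $M$ there is a *free* item $f_i$ in layer $2i$. For row $j$ there is a full chain $R_j$. It contains $f_i$ when $M_{ji}=1$, and it has a private item in every other layer. The links are the consecutive pairs of these chains.

Let $L'=(L+1)/2$ be the number of odd layers. The items of $R_j$ in odd layers have $\gamma=j$ and $\omega=L'j^2$. All items in even layers have $\gamma=\omega=0$. A full chain whose odd items come from the rows $j_1,\dots,j_{L'}$ has defect
$$L'\sum_i j_i^2-\Big(\sum_i j_i\Big)^2=\sum_{i<l}(j_i-j_l)^2 .$$
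If all the $j_i$ equal $j$, the links force the chain to be $R_j$. So the chains $R_j$ have defect zero, and every other full chain has defect at least one.

### 6.3 The network

Let $\varphi$ be convex and not piecewise linear. There is a rational $u_0>0$, interior to a piece, with $\kappa=\varphi''(u_0)/2>0$. On a fixed closed interval around $u_0$ we have $\varphi>0$, $\varphi'<0$ and $\varphi''>0$. Also $\varphi$ is Lipschitz on $[0,\infty)$. Let
$$k_0=\big\lceil\varphi(u_0)/(\varphi(0)-\varphi(u_0))\big\rceil .$$

Take disjoint copies of the test system and the amplifier, and add *spare* items $a_0,\dots,a_{k_0}$. Let $N$ be the total number of items, so $L\le N\le2^{O(K)}$. Only the items $f_i$ are free.

For each of the two systems choose an integer $C\ge N$ that bounds $\sum|\gamma(a)|$ and $\sum|\omega(a)|$, and put $\eta=C^{-6}$. For the test system we can take $C_1=2^{O(K^2)}$, and for the amplifier $C_2=N^4$. We write $\eta_1,\eta_2$ for the two values of $\eta$, and omit the index when the system is clear. Note that
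$$\eta C\le N^{-5},\qquad \eta^3C^3\le\eta^2N^{-3}.$$

**Arcs.** Each item becomes an arc with two new end nodes. Each link $(a,b)$ becomes an arc from the head of $a$ to the tail of $b$. Every item that is not free gets an *entry* arc from $s$ to its tail and an *exit* arc from its head to $t$. Links, entries and exits are called *connectors*, and each connector is present in two parallel copies of equal cost.

The graph is acyclic. We identify paths that differ only in the choice of copies, so a path is determined by its items. A path with exactly one item is the *pin* of that item. The pins and the paths $R_j$ are called *basic*.

Let $B$ be the incidence matrix of basic paths versus items. It is square and block triangular, with diagonal blocks $I$ and $M$, so it is non-singular. Moreover
$$y^\top B=\mathbf 1^\top\quad\text{for a vector $y$ with }\ \tfrac14\le y_P\le1\ \text{ for all basic }P. \tag{4}$$
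Indeed, give $R_j$ its weight from Lemma 11. Give the pins of its private items one minus that weight, and give the other pins weight one.

**Provisional costs.** Let $\delta=N^{-2}$ and $\theta=u_0/(2L-1)$. In the two systems the costs are as follows.

- An item $a$ costs $\theta+\eta\gamma(a)$, and a link costs $\theta$.
- An entry to layer $i$ costs $(i-1)(2\theta+\delta)$.
- An exit from layer $i$ costs $(L-i)(2\theta+\delta)$.

A path $Q$ with $k$ items then costs
$$u_0+(L-k)\delta+\eta\gamma(Q). \tag{5}$$
The item $a_0$ and the connectors of all spare items cost zero. Hence $\mathbf v(A)=\varphi(0)$.

**Target payoffs.** Put
$$
u_1=u_0+(L-1)\delta,\qquad \xi=\frac{\varphi(u_0)-\varphi(u_1)}{L-1},\qquad \hat\epsilon=L\xi-\varphi(u_0)=\xi-\varphi(u_1).
$$
Then $\xi=\Theta(N^{-2})$ and $0<\hat\epsilon+\varphi(u_0)=O(1/N)$. For an item of either system let
$$\hat x(a)=\xi+\eta\varphi'(u_0)\gamma(a)+\eta^2\kappa\,\omega(a). \tag{6}$$
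These numbers are positive, and their sum $\Sigma$ is $O(1/N)$. Let $\hat x(a_0)=\varphi(0)+\hat\epsilon$, and $\hat x(a_i)=(-\hat\epsilon-\Sigma)/k_0$ for $i\ge1$. Let $\hat x$ be zero on connectors. Then $\hat x$ is an allocation.

**Final costs.** Let $\tau=\eta_1^3\eta_2^3/(N+1)!$. We adjust the costs so that
$$|\varphi(c(P))+\hat\epsilon-\hat x(P)|\le\tau\quad\text{for every basic path }P. \tag{7}$$
This already holds for the pin of $a_0$. There are three other cases.

- For the pin of an item $a$ of either system, $\hat x(a)-\hat\epsilon=\varphi(u_1)+O(N^{-5})$. By (5), a change of $O(N^{-5})$ suffices. We make it on the exit of $a$, or on the entry if $a$ is in layer $L$. No full chain uses this connector.
- For $R_j$ the defect is zero, so Taylor's formula gives $\hat x(R_j)-\hat\epsilon=\varphi(u_0+\eta\gamma(R_j))+O(\eta^3C^3)$. A change of $O(\eta^3C^3)$ suffices. We make it on the first link of $R_j$.
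- For $a_i$ with $i\ge1$, the choice of $k_0$ gives $\varphi(u_0)<\hat x(a_i)-\hat\epsilon<\varphi(0)$ for large $N$. We give $a_i$ a suitable cost in $[0,u_0]$.

Each adjusted arc lies on only one basic path, and all costs remain non-negative for large $N$. Rational costs satisfying (7) are found by bisection. Since $\log(1/\tau)$ is polynomial in $N$, the whole construction takes time $2^{O(K)}$.

Let $(x^*,\epsilon^*)$ be the solution of
$$
x^*(P)=\varphi(c(P))+\epsilon^*\ \text{ for all basic }P,\qquad x^*(A)=\varphi(0),
$$
with $x^*$ zero on connectors. By (4) and the non-singularity of $B$, it exists, is unique, and can be computed in time $2^{O(K)}$. The *slack* of a path is
$$\operatorname{sl}(P)=x^*(P)-\varphi(c(P))-\epsilon^*.$$

**Lemma 12** *For large $N$ we have $\epsilon^*<0$, and $x^*(a)=\Omega(N^{-2})$ for every item $a$. A path with $k$ items, $1<k<L$, has slack $\Omega(N^{-4})$. A full chain $Q$ has slack $\eta^2\big(\kappa D(Q)+O(N^{-3})\big)$.*

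*Proof* By (7), $B(x^*-\hat x)=(\epsilon^*-\hat\epsilon)\mathbf 1+w$ with $\|w\|_\infty\le\tau$. Multiplication by $y^\top$ makes the left side zero, so $|\epsilon^*-\hat\epsilon|\le\tau$. The entries of $B^{-1}$ have absolute value at most $(N-1)!$. Hence $\|x^*-\hat x\|_1\le2\eta_1^3\eta_2^3$. This gives the first two claims, and it lets us estimate slacks with $(\hat x,\hat\epsilon)$.

For a path $Q$ with $k$ items, $1<k<L$, we have
$$
\hat x(Q)-\hat\epsilon=\varphi(u_0)-(L-k)\xi+O(N^{-5}),\qquad c(Q)=u_0+(L-k)\delta+O(N^{-5}).
$$
The number $\varphi(u_0)-(L-k)\xi$ is the value at $u_0+(L-k)\delta$ of the chord of $\varphi$ over $[u_0,u_1]$. At that point the chord exceeds $\varphi$ by at least
$$\tfrac12(L-k)(k-1)\delta^2\min_{[u_0,u_1]}\varphi''=\Omega(N^{-4}).$$

A full chain uses at most one adjusted connector, namely its first link. So $c(Q)=u_0+\eta\gamma(Q)+O(\eta^3C^3)$, and
$$
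\varphi(c(Q))=\varphi(u_0)+\eta\varphi'(u_0)\gamma(Q)+\eta^2\kappa\gamma(Q)^2+O(\eta^3C^3).
$$
By (6), $\hat x(Q)-\hat\epsilon=\varphi(u_0)+\eta\varphi'(u_0)\gamma(Q)+\eta^2\kappa\omega(Q)$. Subtracting gives the last claim. □

### 6.4 The position of the nucleolus

**Lemma 13** *Let $K$ be sufficiently large. If the given graph is not 3-colourable, then $X=\{x^*\}$. If it is 3-colourable, every $x\in X$ satisfies $\|x-x^*\|_\infty>N^{-50}$.*

*Proof* The pins of $a_0$ and $a_1$ are disjoint, and their values add up to more than $\mathbf v(A)$. By Lemma 1 this implies $\epsilon_1<0$. Let $x\in X$. By Lemma 2, $x$ is optimal for (1) with $\epsilon=\epsilon_1$.

First, $x$ is zero on connectors. Suppose that the two copies of a connector have values $\beta\le\beta'$, with $\beta'>0$. Set both to zero and add $\beta$ to an adjacent item. Every path through the connector uses that item. So we keep feasibility and lower the objective by $\beta'$, which is impossible.

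Put $\Delta=\epsilon^*-\epsilon_1$. For every basic path, $x(P)-x^*(P)\ge-\Delta$. By (4),
$$\sum_{P\text{ basic}}y_P\big(x(P)-x^*(P)\big)=0 .$$
It follows that $\Delta\ge0$ and
$$-\Delta\le x(P)-x^*(P)\le4N\Delta\quad\text{for every basic }P. \tag{8}$$

Suppose that the graph is not 3-colourable. Basic paths have slack zero. By Lemmas 10 and 12 and the construction of the amplifier, all other paths have positive slack. Lemma 2 gives $\epsilon_1\ge\epsilon^*$, so $\Delta=0$. Now (8) gives $Bx=Bx^*$, and thus $x=x^*$.

Suppose that the graph is 3-colourable. Then a full chain $Q$ of the test system has $\operatorname{sl}(Q)\le-\kappa\eta_1^2/3$. Each of its items has a pin, so (8) yields
$$
-\Delta\le x(Q)-\varphi(c(Q))-\epsilon^*\le4N^2\Delta-\kappa\eta_1^2/3 .
$$
Therefore
$$\Delta\ge\frac{\kappa\eta_1^2}{15N^2}\ge2^{-O(K^2)}. \tag{9}$$

Assume that $\|x-x^*\|_\infty\le N^{-50}$. Then $x$ is positive on every item. A non-basic path $P$ of the amplifier has slack $\Omega(\eta_2^2)=\Omega(N^{-48})$, so
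$$x(P)-\varphi(c(P))-\epsilon_1\ge\operatorname{sl}(P)-N^{-49}+\Delta>0 .$$

Take an optimal dual solution of (1), and add up the weights of paths that differ only in their copies of connectors. By complementary slackness, the paths through each item have total weight one, and in the amplifier only basic paths have positive weight. The block of $B$ belonging to the amplifier is non-singular, so these weights are those of (4). They are all positive. Hence every basic path of the amplifier is tight for $x$, that is, $x(P)-x^*(P)=-\Delta$.

For the items of the amplifier put $z(a)=x(a)-x^*(a)+\Delta$. The pins show that $z$ vanishes on private items, and in particular $\Delta\le N^{-50}$. Each $R_j$ has $L$ items, so $z(R_j)=(L-1)\Delta$. On the free items we therefore have
$$Mz=(L-1)\Delta\,\mathbf 1 .$$
By Lemma 11,
$$2^T\Delta/24\le\|z\|_\infty\le2N^{-50}.$$
Since $T=\Omega(2^K)$, this contradicts (9) for large $K$. □

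**Proposition 14** *Let $\varphi$ be convex and not piecewise linear, and let $\alpha>0$. Under ETH, no algorithm running in time $\ell^{o(\log\ell)}$ finds a vector within $m^{-\alpha}$ of the nucleolus in every coordinate, even on acyclic graphs.*

*Proof* To the network above add arcs from $s$ to a new node, until $m^{-\alpha}<N^{-50}/2$. They lie on no $st$-path, so they get zero in every optimal solution of (1), and Lemma 13 is unaffected. The size is still $\ell=2^{O(K)}$.

By Lemma 13, the output is within $N^{-50}/2$ of $x^*$ if and only if the given graph is not 3-colourable. We would thus decide 3-colourability in time $2^{o(K^2)}=2^{o(\nu)}$. □

## 7 The nucleolus when the reward is not convex

**Lemma 15** *If the reward function $\varphi$ is not convex, there are positive rationals $u_0,d,\sigma$, with $\sigma<u_0$ and $d\sigma\le\varphi(u_0)/4$, such that*
$$\varphi(u)<\varphi(u_0)-d(u-u_0)\quad\text{whenever }0<|u-u_0|\le\sigma. \tag{10}$$

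*Proof* If $\varphi''$ is negative somewhere inside a piece, take a rational point $u_0$ where it is negative, and let $-d=\varphi'(u_0)$.

Otherwise every piece is convex. Then at some breakpoint $u_0$ either $\varphi$ jumps down, or its left derivative exceeds its right derivative. Choose a rational $-d$ below the left derivative and, if there is no jump, above the right derivative.

In both cases (10) holds for small $\sigma$. At $u_0-\sigma$ it implies $d>0$, since $\varphi$ is non-increasing. At $u_0+\sigma$ it then implies $\varphi(u_0)>0$. It remains to decrease $\sigma$. □

We use the usual graph for reducing Partition to a constrained path problem. For a deadline, the argument is close to the hardness of length-bounded flows, see [2].

**Proposition 16** *If $\varphi$ is not convex, computing the nucleolus is NP-hard, even on acyclic series-parallel graphs.*

*Proof* Let $w_1,\dots,w_h$, with $h\ge2$, be the positive integers of a Partition instance, and put $\pi_i=w_i/\sum_jw_j$. Take nodes $s=v_0,v_1,\dots,v_h=t$. Join $v_{i-1}$ to $v_i$ by two arcs, of costs $(u_0+\sigma)\pi_i$ and $(u_0-\sigma)\pi_i$. An $st$-path on these arcs has its cost in $[u_0-\sigma,u_0+\sigma]$. The cost equals $u_0$ exactly when its choices of signs give a partition. Add a separate $st$-path $Z$ with two arcs and total cost $u_0$.

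Let $\beta=\mathbf v(A)/3=\varphi(u_0-\sigma)/3$ and $\epsilon^*=\beta-\varphi(u_0)$. By Lemma 15, $\beta>d\sigma$ and $\epsilon^*<0$. Define an allocation $\bar x>0$ by giving $(\beta\mp d\sigma)\pi_i$ to the arc of cost $(u_0\pm\sigma)\pi_i$, and $\beta/2$ to each arc of $Z$. Every $st$-path satisfies
$$\bar x(P)=\beta-d(c(P)-u_0)\ge\varphi(c(P))+\epsilon^*,$$
with equality only if $c(P)=u_0$. By Lemma 2, $\epsilon_1\ge\epsilon^*$.

Let $x$ be the nucleolus. If a partition exists, then $A$ is the disjoint union of three paths of cost $u_0$, one of which is $Z$. Each receives at least $\beta$, so $x(Z)=\beta$.

If no partition exists, the inequality above is strict for every path other than $Z$. Moving a small amount from another arc to $Z$ makes it strict for all paths. Hence $\epsilon_1>\epsilon^*$, and $x(Z)\ge\varphi(u_0)+\epsilon_1>\beta$. □

## 8 Complexity

Propositions 7, 14 and 16 cover all reward functions and give the classification below.

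**Theorem 17** *Fix a reward function $\varphi$ as in Sub-section 2.1, and consider the shortest path games with reward $\varphi$, one player per arc, and non-negative rational costs.*

1. *If $\varphi$ is convex and piecewise linear, the nucleolus can be computed in polynomial time.*
2. *If $\varphi$ is convex and not piecewise linear, the nucleolus can be computed in time $\ell^{O(\log n)}$. Under ETH, for every fixed $\alpha>0$, it cannot be approximated within $m^{-\alpha}$ in each coordinate in time $\ell^{o(\log\ell)}$, even on acyclic graphs.*
3. *If $\varphi$ is not convex, computing the nucleolus exactly is NP-hard, even on acyclic series-parallel graphs.*

Both lower bounds use games with an empty core. We leave open the classification when the core is promised to be non-empty.

## References

1. Aziz, H., Sørensen, T.B.: Path coalitional games. arXiv:1103.3310 (2011)
2. Baier, G., Erlebach, T., Hall, A., Köhler, E., Kolman, P., Pangrác, O., Schilling, H., Skutella, M.: Length-bounded cuts and flows. ACM Transactions on Algorithms **7**(1) (2010)
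3. Baïou, M., Barahona, F.: An algorithm to compute the nucleolus of shortest path games. Algorithmica **81** (2019)
4. Carstensen, P.J.: The complexity of some problems in parametric linear and combinatorial programming. Ph.D. thesis, University of Michigan (1983)
5. Deng, X., Fang, Q., Sun, X.: Finding nucleolus of flow game. Journal of Combinatorial Optimization **18**(1), 64–86 (2009)
6. Ebert, D., Ellerbrock, A.: Nucleolus computation by non-zero-constrained optimization. Preprint (2026), cited from memory
7. Elkind, E., Goldberg, L.A., Goldberg, P.W., Wooldridge, M.: On the computational complexity of weighted voting games. Annals of Mathematics and Artificial Intelligence **56**, 109–131 (2009)
8. Fang, Q., Li, B., Shan, X., Sun, X.: The least-core and nucleolus of path cooperative games. In: COCOON 2015, pp. 70–82. Springer (2015)
9. Fragnelli, V., García-Jurado, I., Méndez-Naya, L.: On shortest path games. Mathematical Methods of Operations Research **52**(2), 251–264 (2000)
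10. Gajjar, K., Radhakrishnan, J.: Parametric shortest paths in planar graphs. In: FOCS 2019. arXiv:1811.05115
11. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
12. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? Journal of Computer and System Sciences **63**(4), 512–530 (2001)
13. Könemann, J., Toth, J.: A general framework for computing the nucleolus via dynamic programming. In: SAGT 2020. arXiv:2005.10853
14. Lu, T., Xiao, H., Fang, Q.: Flow games with public arcs: the least core and the nucleolus. arXiv:2606.23288 (2026)
15. Maschler, M., Peleg, B., Shapley, L.S.: Geometric properties of the kernel, nucleolus, and related solution concepts. Mathematics of Operations Research **4**(4), 303–338 (1979)
16. Mulmuley, K., Shah, P.: A lower bound for the shortest path problem. Journal of Computer and System Sciences **63**(2), 253–267 (2001)
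17. Nikolova, E., Kelner, J.A., Brand, M., Mitzenmacher, M.: Stochastic shortest paths via quasi-convex maximization. In: ESA 2006, pp. 552–563. Springer (2006)
18. Pashkovich, K.: Computing the nucleolus of weighted voting games in pseudo-polynomial time. arXiv:1810.02670 (2018)
19. Potters, J., Reijnierse, H., Biswas, A.: The nucleolus of balanced simple flow networks. Games and Economic Behavior **54**(1), 205–225 (2006)
20. Schmeidler, D.: The nucleolus of a characteristic function game. SIAM Journal on Applied Mathematics **17**(6), 1163–1170 (1969)
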